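\documentclass[a4paper,oneside]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newcommand{\MDL}{\ensuremath{\mathsf{MDL}}}
\newcommand{\MC}[1]{\ensuremath{\mathsf{MDL}_{#1}\text{-}\mathrm{MC}}}
\newcommand{\PT}{\textsl{P}}
\newcommand{\NP}{\textsl{NP}}
\newcommand{\dep}{\mathrm{dep}}
\newcommand{\nor}{\ovee}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{A Short Proof of the Model Checking Classification
for Modal Dependence Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\small
Modal dependence logic (\MDL) adds to modal logic atoms which say that, on a set
of worlds, one proposition is a function of some others. Ebbing and Lohmann
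proved that its model checking problem is \NP-complete. With two exceptions they
also classified the fragments given by a set of operators and an optional bound
on the arity of the atoms.

We give a short, self-contained proof of their whole classification. Its seven
hard cases, originally obtained from six constructions, are read off a single
Kripke structure, and six of the seven share one correctness proof. Through a
known normal form, which we reprove, that proof deals with one world at a time.

The same method settles the two exceptions. With dependence disjunction as the
only connective and atoms of unbounded arity, model checking is \NP-complete.
With only $\Diamond$, dependence disjunction and atoms of arity zero it is
in~\PT.
\end{abstract}

\noindent\textbf{ACM Subject Classifiers:} F.4.1 Modal logic;
F.1.3 Reducibility and completeness; D.2.4 Model checking

\section{Introduction}

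A single row of a table cannot show whether one column determines another; for
that one has to compare rows. V\"a\"an\"anen's dependence logic \cite{va07} and
its modal version \MDL{} \cite{va08} therefore evaluate formulae on sets of
assignments or of worlds, called \emph{teams}. The atom $\dep(p_1,\dots,p_n,q)$
holds in a team if $q$ is a function of $p_1,\dots,p_n$ on it. The
\emph{dependence disjunction} $\vee$ divides a team between its two sides. The
\emph{classical disjunction} $\nor$, added by Sevenster \cite{se09}, hands the
whole team to one side.

Model checking is in \PT{} for plain modal logic \cite{ces86}. Ebbing and
Lohmann \cite{el} showed that it is \NP-complete for \MDL. In the tradition of
Lewis \cite{le79} they went on to determine which sets $M$ of operators and
which arity bounds $k$ cause the hardness, leaving two cases open. M\"uller and
Vollmer \cite{mv13} built on their reductions to treat arbitrary Boolean
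connectives in the absence of $\vee$. Mahmood and Meier \cite{mm19} reused the
modality-free reduction in a parameterised analysis and added one from
3-colourability. We know of no simpler proof of the classification than the
original one.

\medskip
In this paper we prove the following theorem, in which $k=\infty$ stands for
unbounded arity. It contains every line of the two classification tables of
\cite{el}, and in particular the \NP-completeness of the full logic.

\begin{theorem}\label{main}
Fix $M\subseteq\{\Box,\Diamond,\wedge,\vee,\nor,\dep,\neg,\top,\bot\}$ and
$k\in\{0,1,2,\dots\}\cup\{\infty\}$. The model checking problem $\MC{k}(M)$ is
\NP-complete if $M$ and $k$ match a line of Table~\ref{hard}. Otherwise it is
in~\PT.
\end{theorem}

\begin{table}[ht]
\centering\small
$\begin{array}{r|cc|cc|cc|c|l|l}
 &\Box&\Diamond&\wedge&\vee&\dep&\nor&\textbf{Arity bound}
 &\textbf{Proof}&\textbf{In \cite{el}}\\\hline\hline
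1&*&*&+&+&+&*&\text{any}&\text{Theorem~\ref{three}}&\text{3.2}\\
2&+&*&*&+&+&*&\text{any}&\text{Theorem~\ref{three}}&\text{3.4}\\
3&*&+&*&*&+&*&k=\infty&\text{Theorem~\ref{three}}&\text{3.3}\\
4&*&*&*&+&+&*&k=\infty&\text{Theorem~\ref{vee-hard}}&\text{open}\\
5&*&+&+&*&+&*&\text{any}&\text{Theorem~\ref{dia-wedge}}&\text{4.7}\\
6&*&+&*&+&+&*&k\geq1&\text{Theorem~\ref{dia-vee}}&\text{4.8}\\
7&*&*&*&+&*&+&\text{any}&\text{Theorem~\ref{nor-hard}}&\text{5.2}\\
8&*&+&+&*&*&+&\text{any}&\text{Theorem~\ref{nor-hard}}&\text{4.7, 5.1}
\end{array}$
\caption{The \NP-complete fragments. An operator is required ($+$), excluded
($-$) or optional ($*$). The operators $\neg,\top,\bot$ are always optional.}
\label{hard}

\bigskip
$\begin{array}{r|cc|cc|cc|c|l|l}
 &\Box&\Diamond&\wedge&\vee&\dep&\nor&\textbf{Arity bound}
 &\textbf{Proof}&\textbf{In \cite{el}}\\\hline\hline
1&*&-&*&-&*&*&\text{any}&\text{Theorem~\ref{easy}}&\text{3.6}\\
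2&*&*&*&*&-&-&\text{any}&\text{Theorem~\ref{easy}}&\text{from \cite{ces86}}\\
3&-&-&-&*&*&-&k<\infty&\text{Theorem~\ref{vee-easy}}&\text{4.5}\\
4&-&*&-&*&*&-&k=0&\text{Theorem~\ref{dia-vee-easy}}&\text{open}\\
5&*&*&-&-&*&*&k<\infty&\text{Theorem~\ref{unary}}&\text{5.3}\\
6&*&*&-&-&-&*&\text{any}&\text{Theorem~\ref{unary}}&\text{5.3}
\end{array}$
\caption{The fragments in \PT.}
\label{tractable}
\end{table}

The simplification has two sources. The first is a new gadget. A reduction from
satisfiability must keep a variable from affecting the clauses in which it does
not occur. For lines 2 and 5 of Table~\ref{hard}, the proofs in \cite{el} give
each of the $n$ variables a level of its own in the structure, and use formulae
of modal depth $n$ and $n+1$. We represent a clause by two worlds, one filling
in all absent variables with $0$ and one filling them in with $1$. A test of an
absent variable then fails under $\Box$ and succeeds under $\Diamond$, so it
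drops out of a disjunction of boxes and of a conjunction of diamonds. The levels
disappear and the modal depths become $1$ and $2$. For $m$ clauses, one structure
with at most $3m+5n$ worlds serves all seven hard cases of \cite{el}.

The second source is the fact that a team satisfies a formula iff one of the
formula's \emph{resolutions}, which are plain modal formulae, is true in all its
worlds (Lemma~\ref{res}). Applied to the lower bounds, it removes the need to
build subteams from assignments and assignments from subteams in every
reduction. The fact itself is not ours. It goes back to \cite{va08,se09,lv10};
see also \cite{ya17} and the proof of Lemma~3.2 in \cite{ha19}. Forms of it are
used for upper bounds in \cite{el}, and the word ``resolution'' comes from
inquisitive logic.

Several ingredients are kept from \cite{el}. Their encodings for lines 1, 3
and~7 of Table~\ref{hard} are already direct. They reappear inside our
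structure, and only their verification changes. For line~6 we use their formula
and their forcing idea, with one path in place of $m+n$ paths. The algorithms
for the previously known lines of Table~\ref{tractable} also follow their ideas.

Theorems~\ref{vee-hard} and~\ref{dia-vee-easy} answer the two open cases, for
which we know of no earlier solution. A reader who only wants the results of
\cite{el} may skip both. The only result used without proof is the
\NP-completeness of 3SAT \cite{co71,ka72}.

\section{Modal dependence logic}

Syntax and semantics are those of \cite{el}, with $\dep(\cdot)$ written for
${=}(\cdot)$.

\begin{definition}[Syntax]
The \emph{basic} formulae are $\top$, $\bot$, $q$, $\neg q$, $\dep(\bar p,q)$
and $\neg\dep(\bar p,q)$, where $q$ is a proposition and $\bar p$ is a possibly
empty tuple of propositions. The length of $\bar p$ is the \emph{arity} of the
atom. An occurrence of a dependence atom is \emph{positive} if it is not
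negated. \MDL{} is the closure of the basic formulae under $\wedge$, $\vee$,
$\nor$, $\Box$ and $\Diamond$.
\end{definition}

A \emph{Kripke structure} $W=(S,R,\pi)$ has a non-empty set $S$ of worlds, a
relation $R\subseteq S\times S$ and a set $\pi(s)$ of true propositions for each
world $s$. We write $s(q)\in\{0,1\}$ for the value of $q$ at $s$, and $R[T]$ for
the set of successors of worlds in $T$.

\begin{definition}[Semantics]\label{semantics}
For a team $T\subseteq S$ the relation $W,T\models\varphi$ is defined by the
following conditions.
\begin{center}
\begin{tabular}{l|l}
$\varphi$ & condition\\\hline
$\top$ & none\\
$\bot$, $\neg\dep(\bar p,q)$ & $T=\emptyset$\\
$q$ (resp.\ $\neg q$) & $s(q)=1$ (resp.\ $0$) for all $s\in T$\\
$\dep(\bar p,q)$ & $s(\bar p)=s'(\bar p)$ implies $s(q)=s'(q)$ for all $s,s'\in T$\\
$\psi\wedge\theta$ & $W,T\models\psi$ and $W,T\models\theta$\\
$\psi\nor\theta$ & $W,T\models\psi$ or $W,T\models\theta$\\
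$\psi\vee\theta$ & $T=T_1\cup T_2$ for some $T_1,T_2$ with
                   $W,T_1\models\psi$ and $W,T_2\models\theta$\\
$\Box\psi$ & $W,R[T]\models\psi$\\
$\Diamond\psi$ & $W,T'\models\psi$ for some $T'$ containing a successor of
                 each $s\in T$
\end{tabular}
\end{center}
\end{definition}

\begin{definition}[Model checking]
An instance of $\MC{k}(M)$ consists of a finite Kripke structure $W$, a team $T$
and a formula $\varphi$ with operators from $M$ and dependence atoms of arity at
most $k$. The question is whether $W,T\models\varphi$.
\end{definition}

Our algorithms all permit $\neg$, $\top$ and $\bot$, and our reductions never
use them, so these three operators need no separate treatment.

\begin{definition}[Resolution]
For a Boolean function $f$, the \emph{test} $[q=f(\bar p)]$ is true at a world
$s$ iff $s(q)=f(s(\bar p))$. For empty $\bar p$ it has the form $[q=a]$ with
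$a\in\{0,1\}$. A \emph{resolution} of $\varphi$ is obtained by replacing every
$\neg\dep(\bar p,q)$ by $\bot$, every positive $\dep(\bar p,q)$ by some test
$[q=f(\bar p)]$, and every $\psi\nor\theta$ by one of its two sides. The choices
at different occurrences are independent.
\end{definition}

A resolution $\rho$ is evaluated at single worlds by the usual Kripke semantics,
and $\sem\rho$ denotes the set of worlds where it is true. On such sets $\wedge$
and $\vee$ act as $\cap$ and $\cup$, and the modalities act as
$\Box X=\{s\mid R[\{s\}]\subseteq X\}$ and
$\Diamond X=\{s\mid R[\{s\}]\cap X\neq\emptyset\}$.

\begin{lemma}\label{res}
$W,T\models\varphi$ iff $T\subseteq\sem\rho$ for some resolution $\rho$ of
$\varphi$.
\end{lemma}
\begin{proof}
We use induction on $\varphi$. The condition for $\dep(\bar p,q)$ says that
$s(\bar p)\mapsto s(q)$, for $s\in T$, is a partial function, that is, a
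restriction of some Boolean function $f$. The other basic formulae and $\nor$
are immediate. For the remaining operators, apply the following equivalences to
the truth sets $X,Y$ of resolutions of the immediate subformulae:
\begin{align*}
T\subseteq X\cap Y&\iff T\subseteq X\text{ and }T\subseteq Y,\\
T\subseteq X\cup Y&\iff T=T_1\cup T_2\text{ for some }
                        T_1\subseteq X,\ T_2\subseteq Y,\\
T\subseteq\Box X&\iff R[T]\subseteq X,\\
T\subseteq\Diamond X&\iff\text{some }T'\subseteq X
                        \text{ contains a successor of each }s\in T.\qedhere
\end{align*}
\end{proof}

\section{Unbounded arity fragments}

We begin with the upper bound common to all fragments. After it, the
completeness proofs only have to establish hardness.

\begin{proposition}\label{np}
$\MC{k}(M)$ is in \NP{} for all $M$ and $k$.
\end{proposition}
\begin{proof}
Guess a resolution $\rho$, specifying each function only on the at most $|S|$
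tuples $s(\bar p)$ with $s\in S$. Compute $\sem\rho$ bottom-up in polynomial
time and check $T\subseteq\sem\rho$. This is correct by Lemma~\ref{res}.
\end{proof}

Now let $F$ be a set of clauses over $x_1,\dots,x_n$, where $n\geq1$. Clauses
are sets of literals, and we may assume that none contains both $x_j$ and
$\neg x_j$. Let $L$ be the set of all $2n$ one-literal clauses.

\begin{definition}[The structure $W_F$]
The worlds are $C^0$ and $C^1$ for $C\in F\cup L$, a further world $C^*$ for
$C\in F$, and $z_1,\dots,z_n$. The edges are
\[
C^b\to C^{b'}\quad(0\leq b'\leq b\leq1),\qquad
C^*\to\{\ell\}^1\quad(\ell\in C),\qquad
z_n\to z_{n-1}\to\dots\to z_1.
\]
For $1\leq j\leq n$ and $b\in\{0,1\}$, the propositions $r_j,p_j,q_j$ have the
following values at $C^b$:
\[
\begin{array}{l|ccc}
 & r_j&p_j&q_j\\\hline
x_j\in C&1&1&0\\
\neg x_j\in C&1&0&1\\
\text{otherwise}&0&b&b
\end{array}
\]
In addition, $t$ is true at the worlds $\{x_j\}^1$, and $p_1,\dots,p_n$ are true
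at $z_1$. All other values are $0$. For $b\in\{0,1,*\}$ let $F^b$ be the team
$\{C^b\mid C\in F\}$.
\end{definition}

Clearly $W_F$ can be computed from $F$ in polynomial time. The worlds $z_i$ play
no role before Theorem~\ref{dia-vee}.

\begin{lemma}\label{key}
In each of the following cases, $F$ is satisfiable iff $W_F,T\models\psi$. The
index $j$ ranges over $1,\dots,n$.
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{ccl@{\qquad\qquad}ccl}
 &T&\psi& &T&\psi\\\hline
\mathrm{(a)}&F^0&\bigvee_j\,(r_j\wedge\dep(p_j))&
\mathrm{(d)}&F^*&\Diamond\bigwedge_j\Diamond\,\dep(p_j)\\
\mathrm{(b)}&F^0&\bigvee_j\,(p_j\nor q_j)&
\mathrm{(e)}&F^*&\Diamond\bigwedge_j\,(p_j\nor q_j)\\
\mathrm{(c)}&F^1&\bigvee_j\Box\,\dep(p_j)&
\mathrm{(f)}&F^*&\Diamond\,\dep(r_1,\dots,r_n,t)
\end{array}
\]
\end{lemma}
\begin{proof}
A resolution $\rho$ of $\psi$ specifies an assignment $a\in\{0,1\}^n$. In (a),
(c) and (d), $a_j$ is the constant chosen for $\dep(p_j)$. In (b) and (e),
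$a_j=1$ iff the side $p_j$ is chosen. In (f), $a_j$ is the value of the chosen
function on the $j$th unit vector. Every assignment arises in this way. By
Lemma~\ref{res} it is therefore enough to show for all $C\in F$:
\begin{equation}\label{claim}
\rho\text{ is true at the copy of $C$ in $T$}\iff a\text{ satisfies }C.
\end{equation}

In (a)--(e) let $\rho_j$ be the resolved $j$th disjunct or conjunct, and let
$C\in F\cup L$.
\begin{itemize}
\item Suppose $x_j$ occurs in $C$, as the literal $\ell$. Then $C^0$ and $C^1$
agree on $r_j,p_j,q_j$, so a modality in $\rho_j$ has no effect at these worlds.
By the table of values, $\rho_j$ is true at either of them iff $a$ satisfies
$\ell$.
\item Suppose $x_j$ does not occur in $C$. By the table, $\rho_j$ is false at
$C^0$ in (a) and (b), and true at $C^1$ in (e). Since $C^1$ sees both values of
$p_j$, it is false at $C^1$ in (c) and true at $C^1$ in (d).
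\end{itemize}
Absent variables thus drop out of the disjunctions and the conjunctions. This
proves \eqref{claim} in (a)--(c). In (d) and (e) it shows that the formula under
the leading $\Diamond$ is true at $\{\ell\}^1$ iff $a$ satisfies $\ell$. The
same holds in (f): if $\ell\in\{x_j,\neg x_j\}$, then at $\{\ell\}^1$ the tuple
$(r_1,\dots,r_n)$ is the $j$th unit vector and $t$ is the sign of $\ell$. As the
successors of $C^*$ are the worlds $\{\ell\}^1$ with $\ell\in C$, we obtain
\eqref{claim} in (d)--(f).
\end{proof}

\begin{theorem}\label{three}
If $M\supseteq\{\wedge,\vee,\dep\}$ or $M\supseteq\{\Box,\vee,\dep\}$, then
$\MC{k}(M)$ is \NP-complete for every $k$. If $M\supseteq\{\Diamond,\dep\}$,
then $\MC{\infty}(M)$ is \NP-complete.
\end{theorem}
\begin{proof}
Cases (a), (c) and (f) of Lemma~\ref{key} are reductions from 3SAT.
\end{proof}

\begin{example}
Let $n=3$ and $C=\{x_1,\neg x_2\}$. The two successors of $C^1$ give
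$p_1p_2p_3$ the values $100$ and $101$. So at $C^1$ the resolution
$\bigvee_j\Box[p_j=a_j]$ says ``$a_1=1$ or $a_2=0$''. The successors of
$\{\neg x_2\}^1$ carry $000$ and $101$, so there
$\bigwedge_j\Diamond[p_j=a_j]$ says ``$a_2=0$''.
\end{example}

We turn to the first case left open in \cite{el}. The closest earlier result is
Kontinen's \cite{ko13}: in first-order team semantics, model checking for
$\dep(x,y)\vee\dep(u,v)\vee\dep(u,v)$ is \NP-complete. That formula holds in
every team when $v$ is Boolean, so we use three different atoms, one for each
position in a clause.

\begin{theorem}\label{vee-hard}
If $M\supseteq\{\vee,\dep\}$, then $\MC{\infty}(M)$ is \NP-complete, even for
disjunctions of three dependence atoms.
\end{theorem}
\begin{proof}
Write the clauses of a 3CNF formula $F$ as ordered triples of literals,
repeating literals if necessary. For each $j$ add the six triples over
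$\{x_j,\neg x_j\}$ that contain both literals. They are tautologies, so
satisfiability is unchanged. Let $S=T$ be the resulting set of triples and let
$R=\emptyset$. At $(\ell_1,\ell_2,\ell_3)$ make $r^i_j$ true iff
$\ell_i\in\{x_j,\neg x_j\}$, and $t^i$ true iff $\ell_i$ is positive. Put
\[
\psi=\bigvee_{i=1}^3\dep(r^i_1,\dots,r^i_n,t^i).
\]
As in case (f) above, a resolution specifies three arbitrary assignments
$a^1,a^2,a^3$. It is true at $(\ell_1,\ell_2,\ell_3)$ iff $a^i$ satisfies
$\ell_i$ for some $i$.

If $a$ satisfies $F$, then $a^1=a^2=a^3=a$ gives a resolution true throughout
$T$. Conversely, take a resolution true throughout $T$. Fix $j$ and let $\ell_i$
be the literal of $x_j$ that $a^i$ falsifies. Then
$(\ell_1,\ell_2,\ell_3)\notin T$, which forces $\ell_1=\ell_2=\ell_3$. Hence the
three assignments coincide, and they satisfy $F$. Now apply Lemma~\ref{res}.
\end{proof}

Two families of fragments are tractable at every arity because they leave
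nothing to choose.

\begin{theorem}\label{easy}
If $\Diamond,\vee\notin M$ or $\dep,\nor\notin M$, then $\MC{k}(M)$ is in \PT{}
for every $k$.
\end{theorem}
\begin{proof}
In the first case Definition~\ref{semantics} is a deterministic recursion. It
evaluates each occurrence of a subformula on a single team, and each step takes
polynomial time. In the second case there is only one resolution to evaluate.
\end{proof}

\section{Bounded arity fragments}

An atom of arity at most $k<\infty$ has at most $2^{2^k}$ resolutions. Together
with the halving argument of \cite{el}, this makes the fragment of
Theorem~\ref{vee-hard} tractable.

\begin{theorem}\label{vee-easy}
If $\Box,\Diamond,\wedge,\nor\notin M$ and $k<\infty$, then $\MC{k}(M)$ is
in~\PT.
\end{theorem}
\begin{proof}
The input formula is a disjunction of basic formulae, say with $d$ positive
dependence atoms. Resolve these one after another. Each time, one of the two
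constant functions makes the test true on at least half of the worlds not yet
covered. In the end at most $|S|/2^d$ worlds are uncovered, so by
Lemma~\ref{res} we may accept if $2^d>|S|$. Otherwise there are at most
$(2^{2^k})^d\leq|S|^{2^k}$ resolutions, and we try them all.
\end{proof}

Case (f) of Lemma~\ref{key} is no longer available at bounded arity. Still,
$\Diamond$ causes hardness together with $\wedge$ and, from arity one on,
together with $\vee$.

\begin{theorem}\label{dia-wedge}
If $M\supseteq\{\Diamond,\wedge,\dep\}$, then $\MC{k}(M)$ is \NP-complete for
every $k$.
\end{theorem}
\begin{proof}
Use case (d) of Lemma~\ref{key}.
\end{proof}

\begin{theorem}\label{dia-vee}
If $M\supseteq\{\Diamond,\vee,\dep\}$ and $k\geq1$, then $\MC{k}(M)$ is
\NP-complete.
\end{theorem}
\begin{proof}
In $W_F$ take $T=F^0\cup\{z_1,\dots,z_n\}$ and
$\psi=\bigvee_{j=1}^n\Diamond^{j-1}\dep(r_j,p_j)$, where $\Diamond^{i}$ stands
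for $i$ diamonds. Consider a resolution
$\rho=\bigvee_j\Diamond^{j-1}[p_j=f_j(r_j)]$.

The path from $z_i$ ends in $z_1$ after $i-1$ steps. On it $r_j$ is always false
and $p_j$ is true only at the end. So $\rho$ is true at $z_i$ iff $f_i(0)=1$ or
$f_j(0)=0$ for some $j<i$. It follows that $\rho$ is true at all $z_i$ iff
$f_1(0)=\dots=f_n(0)=1$, since otherwise it fails for the least $i$ with
$f_i(0)=0$.

Assume that this condition holds. The remaining values $a_j=f_j(1)$ form an
arbitrary assignment. The only successor of $C^0$ is $C^0$. There the $j$th test
reads $0=1$ if $x_j$ does not occur in $C$, and $p_j=a_j$ if it does. Hence
$\rho$ is true at $C^0$ iff $a$ satisfies $C$. By Lemma~\ref{res},
$W_F,T\models\psi$ iff $F$ is satisfiable.
\end{proof}

The second open case of \cite{el} is this fragment at arity zero.

\begin{theorem}\label{dia-vee-easy}
If $\Box,\wedge,\nor\notin M$, then $\MC{0}(M)$ is in~\PT.
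\end{theorem}
\begin{proof}
Since $\Diamond(X\cup Y)=\Diamond X\cup\Diamond Y$, Lemma~\ref{res} lets us push
all diamonds through the disjunctions, at quadratic cost in length. A disjunct
without a positive dependence atom has a unique resolution; discard it and
delete its truth set from $T$. Sort the other disjuncts as
$\Diamond^{d_1}\dep(u_1),\dots,\Diamond^{d_h}\dep(u_h)$ with
$d_1\leq\dots\leq d_h$, and let $X_i^b=\sem{\Diamond^{d_i}[u_i=b]}$. We must
decide whether $T$ can be covered by choosing one set from each pair
$X_i^0,X_i^1$. The union $D_i=X_i^0\cup X_i^1$ consists of the worlds at which a
walk of $d_i$ edges starts, so $D_1\supseteq\dots\supseteq D_h$.

The following procedure $\mathrm{cover}(U,i)$ therefore decides whether $U$ can
be covered using the pairs $i,\dots,h$. If $U=\emptyset$, accept. Otherwise, if
$i>h$ or $U\not\subseteq D_i$, reject. Otherwise accept iff
$\mathrm{cover}(U\setminus X_i^0,i+1)$ or $\mathrm{cover}(U\setminus X_i^1,i+1)$
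accepts.

The two sets passed on are disjoint subsets of $U$, because $U\subseteq D_i$.
Thus in the run of $\mathrm{cover}(T,1)$ the sets at any one recursion depth are
pairwise disjoint. At most $|T|$ of them are non-empty, and only these cause
further calls. So there are at most $2h|T|+1$ calls.
\end{proof}

\section{Classical disjunction}

The lower bounds for $\nor$ are already contained in Lemma~\ref{key}.

\begin{theorem}\label{nor-hard}
If $M\supseteq\{\vee,\nor\}$ or $M\supseteq\{\Diamond,\wedge,\nor\}$, then
$\MC{k}(M)$ is \NP-complete for every~$k$.
\end{theorem}
\begin{proof}
Use cases (b) and (e) of Lemma~\ref{key}.
\end{proof}

When $\nor$ is the only binary connective, it contributes few resolutions.

\begin{theorem}\label{unary}
Let $\wedge,\vee\notin M$. If $k<\infty$ or $\dep\notin M$, then $\MC{k}(M)$ is
in~\PT.
\end{theorem}
\begin{proof}
If $\dep\notin M$ we may take $k=0$. A resolution of $\varphi$ keeps a single
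branch of the syntax tree. It is determined by the leaf of that branch and at
most one function. Hence there are at most $2^{2^k}|\varphi|$ resolutions, and
we try them all.
\end{proof}

It remains to check that no fragment has been missed.

\begin{proof}[Proof of Theorem~\ref{main}]
The lines of Table~\ref{hard} have been proved in the theorems listed there.
Suppose that none of them matches. By Theorem~\ref{easy} we may assume that $M$
meets both $\{\Diamond,\vee\}$ and $\{\dep,\nor\}$.

Let $\vee\in M$. Then $\nor\notin M$ (line~7), so $\dep\in M$. Hence
$\wedge,\Box\notin M$ (lines 1 and~2) and $k<\infty$ (line~4). If
$\Diamond\notin M$, Theorem~\ref{vee-easy} applies. Otherwise $k=0$ (line~6) and
Theorem~\ref{dia-vee-easy} applies.

Let $\vee\notin M$. Then $\Diamond\in M$. Hence $\wedge\notin M$ (lines 5
and~8), and $k<\infty$ or $\dep\notin M$ (line~3). So Theorem~\ref{unary}
applies.
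\end{proof}

\section{Conclusion}

Model checking for \MDL{} asks for one resolution that is true at every world of
a team, just as satisfiability asks for one assignment that satisfies every
clause. With two completions of each clause, a single structure turns this
analogy into a reduction for all the hard fragments of \cite{el}
(Lemma~\ref{key} and Theorem~\ref{dia-vee}). Theorems~\ref{vee-hard}
and~\ref{dia-vee-easy} extend the classification to every set of the operators
considered there and every arity bound.

For the tractable fragments we have shown membership in \PT{} only. Some of them
are located more precisely in \cite{mv13}. It would be interesting to know
whether the problem of Theorem~\ref{dia-vee-easy} is \PT-complete or admits an
efficient parallel algorithm.

\begin{thebibliography}{CES86}

\bibitem[CES86]{ces86}
E.~M. Clarke, E.~A. Emerson, and A.~P. Sistla.
Automatic verification of finite-state concurrent systems using temporal logic
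specifications.
\emph{ACM Trans. Program. Lang. Syst.}, 8(2):244--263, 1986.

\bibitem[Coo71]{co71}
S.~A. Cook.
The complexity of theorem-proving procedures.
In \emph{Proc. STOC 1971}, pages 151--158.

\bibitem[EL12]{el}
J.~Ebbing and P.~Lohmann.
Complexity of model checking for modal dependence logic.
arXiv:1104.1034, second version, to which our theorem numbers refer.
Short version in \emph{Proc. SOFSEM 2012}, LNCS 7147, pages 226--237.

\bibitem[Han19]{ha19}
M.~Hannula.
Validity and entailment in modal and propositional dependence logics.
\emph{Logical Methods in Computer Science}, 15(2):4:1--4:24, 2019.

\bibitem[Kar72]{ka72}
R.~M. Karp.
Reducibility among combinatorial problems.
In \emph{Complexity of Computer Computations}, pages 85--103. Plenum, 1972.

\bibitem[Kon13]{ko13}
Jarmo Kontinen.
Coherence and computational complexity of quantifier-free dependence logic
formulas.
\emph{Studia Logica}, 101(2):267--291, 2013.

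\bibitem[Lew79]{le79}
H.~Lewis.
Satisfiability problems for propositional calculi.
\emph{Mathematical Systems Theory}, 13:45--53, 1979.

\bibitem[LV10]{lv10}
P.~Lohmann and H.~Vollmer.
Complexity results for modal dependence logic.
In \emph{Proc. CSL 2010}, LNCS 6247, pages 411--425.

\bibitem[MM19]{mm19}
Y.~Mahmood and A.~Meier.
Parameterised complexity of model checking and satisfiability in propositional
dependence logic.
arXiv:1904.06107, 2019.

\bibitem[MV13]{mv13}
J.-S. M\"uller and H.~Vollmer.
Model checking for modal dependence logic: An approach through Post's lattice.
arXiv:1303.6424, 2013.

\bibitem[Sev09]{se09}
M.~Sevenster.
Model-theoretic and computational properties of modal dependence logic.
\emph{Journal of Logic and Computation}, 19(6):1157--1173, 2009.

\bibitem[V{\"a}{\"a}07]{va07}
J.~V\"a\"an\"anen.
\emph{Dependence Logic}.
Cambridge University Press, 2007.

\bibitem[V{\"a}{\"a}08]{va08}
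J.~V\"a\"an\"anen.
Modal dependence logic.
In \emph{New Perspectives on Games and Interaction}, pages 237--254.
Amsterdam University Press, 2008.

\bibitem[Yan17]{ya17}
F.~Yang.
Modal dependence logics: Axiomatizations and model-theoretic properties.
\emph{Logic Journal of the IGPL}, 25(5):773--805, 2017.

\end{thebibliography}
\end{document}
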